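# Minimum-Fuel Transfer Using Natural Precession and Its Resonances: the Small-J₂ Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-fuel rendezvous about an oblate planet is studied in the non-averaged dynamics, with free steering. The potential contains the $J_2$ term, of size $\varepsilon$, and a static term of size $\varepsilon^2$, possibly zero. The thrust bound and the admissible range of orbits are fixed. The duration $T$ is long compared with $1/\varepsilon$ and at most a power of $1/\varepsilon$.

When $\varepsilon\to0$ and $\varepsilon^2T\to0$, the optimal cost tends to the Keplerian cost with free node and perigee. When $\varepsilon^2T\to\infty$, a different limit is obtained for the pure $J_2$ problem and for $J_2$ with a distant inclined ring. This limit does not depend on the strength of the resonances that produce it. Between circular orbits of equal inclination and different radii, it is strictly below the Hohmann cost at the critical inclinations in the first case, and at every inclination except 0, 90 and 180 deg in the second. In the second case it equals the energy lower bound at 54.74 deg.

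## 1. Introduction

A vehicle that can wait does not have to pay for a change of ascending node, because the flattening of the planet rotates the orbital plane. Cerf [1] added this precession to Edelbaum's averaged model [2] and analyzed the resulting thrust–drift–thrust transfers. He noted that the simplifications of the model make the strategy sub-optimal.

The underlying question is how much fuel the flattening can save when all thrust programs are allowed. The usual answer is that $J_2$ has no secular effect on the semi-major axis, the eccentricity and the inclination, so that their changes must be paid at the Keplerian price. Several lines of work bear on this question.

- In [3,4] the drift strategy is extended to include direct thrusting on the node. Only the first-order secular rates are kept.
- In [5,6] time-free Keplerian transfers are solved with impulses at the apses. The Hohmann transfer is optimal between coplanar circles up to a radius ratio of about 11.94.
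- In [7,8,9] the critical inclination and the lunisolar resonances depending only on the inclination are described. In [10,11] resonances are used numerically for disposal, with one or two burns followed by a long coast.
- In [12] capture into resonance is proposed as a control method for nearly integrable systems. The motion of captured trajectories along resonant surfaces is treated in [13].

These works do not determine the optimal cost once resonances can be used, and I am not aware of an earlier determination for this problem.

This paper determines the limit of that cost as $J_2\to0$. The usual answer is correct for durations between $1/J_2$ and $1/J_2^2$. For longer, polynomially bounded durations it can be wrong by an amount that does not tend to zero with $J_2$. Inside a resonance the inclination stays locked, and out-of-plane thrust is converted into a change of eccentricity with the ratio $\sin 2I/(3\cos^2I-1)$. For the potentials considered, this conversion is proved to be the only additional saving in the limit.

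Section 2 states the results and proves the lower bounds. Section 3 builds transfers that attain them. Section 4 gives an example.

## 2. Problem Formulation and Analysis

This section formulates the Optimal Control Problem (OCP) and its limit. The cost of an arbitrary transfer is then bounded from below.

### 2.1 Dynamics

The gravitational constant is set to 1, and $\varepsilon=J_2R_E^2$ where $R_E$ is the equatorial radius. The state $x=(\mathbf r,\mathbf v)$ obeys

$$\ddot{\mathbf r}=-\nabla\Big(-\frac1r+\varepsilon U+\varepsilon^2W\Big)+\mathbf u,\qquad U=\frac{3z^2/r^2-1}{2r^3}. \tag{1}$$

The thrust acceleration is $\mathbf u$, and $\mathcal H$ denotes the Hamiltonian of the free motion. The osculating elements are $a,e,I,\omega,\Omega$, and

$$b=ae,\quad c=\cos I,\quad E=-\frac1{2a},\quad L=\sqrt a,\quad G=L\sqrt{1-e^2},\quad H=Gc .$$

The *orbit class* of $x$ is $y(x)=(a,b,I)$. Distances $|y-y'|$ are measured in these coordinates. Velocities of $y$ are written in the coordinates $(E,G,I)$ unless stated otherwise. Given $0<r_{\min}<a_{\max}$, the admissible classes form the convex set

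$$Y=\{0\le b\le a-r_{\min},\ \ a\le a_{\max},\ \ 0\le I\le\pi\}.$$

Its interior is $Y^\circ$, and $X$ is the compact set of states with class in $Y$. The potential $W$ is independent of $t$ and $\varepsilon$, and real-analytic near the shell $r_{\min}\le r\le2a_{\max}$.

We use Brouwer's second-order normalization [7], to which $W$ adds its mean $\langle W\rangle$ over one revolution. Over compact subsets of $Y^\circ$, a canonical transformation $O(\varepsilon)$-close to the identity gives, with derivatives,

$$\mathcal H=E+\varepsilon K_1+\varepsilon^2K_2+O(\varepsilon^3),\qquad K_1=\frac{1-3c^2}{4L^3G^3},\qquad K_2=A+B\cos2\omega+\langle W\rangle . \tag{2}$$

Here $A$ and $B$ depend only on $(L,G,H)$, and

$$|B|=\frac{3e^2\sin^2I\,|1-15c^2|}{64L^3G^7}. \tag{3}$$

The first-order precession rates of $(\omega,\Omega)$ are $\varepsilon\nu$, with

$$\nu=\frac{\partial K_1}{\partial(G,H)}=\frac{3}{4L^3G^4}\,(5c^2-1,\,-2c). \tag{4}$$

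An inclination other than $0,\pi/2,\pi$ is *resonant* if $k\cdot\nu=0$ for coprime integers $k=(k_1,k_2)$, $k_1>0$. At such an inclination, let $P(a,e,\sigma)$ be the mean of $K_2$ over the closed curve $k_1\omega+k_2\Omega=\sigma$. This function is analytic. The inclination is *active* if $\partial_\sigma P$ is not identically zero.

The *critical* inclinations, $5c^2=1$, are resonant with $k=(1,0)$. The inclinations $3c^2=1$ (54.74 and 125.26 deg) will be called *magic*. They are not resonant.

Two cases are considered, each with a set $\mathcal A$ of inclinations.

- **Case A.** $W$ is axisymmetric and the two critical inclinations are active. $\mathcal A$ consists of these two inclinations. By Eq. (3), this includes the pure $J_2$ problem $W=0$.
- **Case B.** The active inclinations are dense, and $\mathcal A=[0,\pi]$. This includes the potential of any distant inclined ring (Property 5), which is the usual averaged model of a third body on a fixed circular orbit.

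### 2.2 Optimal Control Problem

Fix a thrust bound $u_{\max}\in(0,\infty]$. Fix two states $x_0,x_f$ whose classes $y_0,y_f$ satisfy $a-b>r_{\min}$ and $a<a_{\max}$. Circular and equatorial orbits are allowed. The optimal cost is

$$J_\varepsilon(T)=\inf\int_0^T|\mathbf u|\,dt\quad\text{s.t. Eq. (1)},\quad x(0)=x_0,\quad x(T)=x_f,\quad x(t)\in X,\quad|\mathbf u|\le u_{\max}. \tag{5}$$

### 2.3 Limit Problem and Main Results

Away from the magic inclinations, set

$$\lambda(I)=\frac{\sin2I}{3\cos^2I-1}. \tag{6}$$

Choose an apse, of radius $r=a\pm b$ and speed $v=G/r$, and a constant pair $u=(u_t,u_n)$. An *arc* is a solution in $Y^\circ$, over a compact interval of length $h$, of one of the systems

$$\text{free arc:}\qquad(E',G',I')=\big(vu_t,\ ru_t,\ u_n/v\big), \tag{7}$$

$$\text{locked arc:}\qquad(E',G',I')=\big(vu_t,\ r(u_t+\lambda u_n),\ 0\big). \tag{8}$$

Its cost is $h|u|$. A free arc is ordinary tangential and normal thrusting at an apse located on the line of nodes. Locked arcs are allowed only at the non-magic inclinations of $\mathcal A$.

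Let $d_{\mathcal A}(y,y')$ be the infimum of the costs of finite chains of arcs from $y$ to $y'$. With free arcs only, it is denoted $d_\emptyset$. This is the Keplerian cost when the node and the perigee can be reoriented at no charge.

Free arcs can change either apse radius alone, or the inclination alone, at rates bounded from below. A staircase along a segment therefore gives

$$d_{\mathcal A}(y,y')\le d_\emptyset(y,y')\le C|y-y'|. \tag{9}$$

Both functions are symmetric, satisfy the triangle inequality and extend continuously to $Y$.

**Theorem 1 : Limit of the optimal cost.** *Let $\varepsilon\to0$, with $\varepsilon T\to\infty$ and $T\le\varepsilon^{-n}$ for some fixed $n$.*

1. *If $\varepsilon^2T\to0$, then $J_\varepsilon(T)\to d_\emptyset(y_0,y_f)$ for every $W$.*
2. *If $\varepsilon^2T\to\infty$, then $J_\varepsilon(T)\to d_{\mathcal A}(y_0,y_f)$ in Cases A and B.*

Within each case, the limit depends neither on $W$ nor on $u_{\max}$.

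**Theorem 2 : Comparison with the Hohmann transfer.** *Let $y_0,y_f$ be circular orbits of different radii and the same inclination $I$. Let $J_H$ be the cost of the coplanar Hohmann transfer between these radii.*

1. *If $I\in\mathcal A$ and $I\ne0,\pi/2,\pi$, then $d_{\mathcal A}(y_0,y_f)<J_H$.*
2. *In Case B, if $I$ is magic, then*
$$d_{\mathcal A}(y_0,y_f)=|\Lambda(E_f)-\Lambda(E_0)|,\qquad\Lambda(E)=\sqrt{2E+2/r_{\min}} . \tag{10}$$
*This formula also holds for elliptic orbits.*
3. *Let $W=0$, let $I$ be critical, and let the ratio of the larger radius to the smaller be at most 11.9. There are $C_1,C_2>0$ such that, whenever $\varepsilon\to0$ and $\varepsilon^2T\to\tau\in(0,\infty)$,*
$$J_H-C_1\tau\le\liminf J_\varepsilon(T)\le\limsup J_\varepsilon(T)\le J_H-C_2\min(\tau,1). \tag{11}$$

Part 3 shows that the threshold $T\sim\varepsilon^{-2}$ is sharp in the pure $J_2$ problem.

### 2.4 Preliminary Properties

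Let $F(y)$ be the convex hull of the velocities (7), for both apses and $|u|\le1$. The locked velocities are the images of the free ones by

$$\Pi(E',G',I')=(E',\ G'+\lambda GI',\ 0).$$

Let $F_{\mathcal A}(y)$ be the convex hull of $F\cup\Pi F$ when $I\in\mathcal A$ is not magic, and $F(y)$ otherwise. At $I=0$ or $\pi$ we have $\Pi F\subset F$.

**Property 1 : Effect of an arbitrary thrust.** *At states near $X$ with $0<I<\pi$, we have $dy(x)(0,\mathbf u)\in|\mathbf u|F(y)$. For any phase-space vector $w$, we have $dy(x)w\in C|w|F(y)$.*

*Proof.* Let $\vartheta$ be the argument of latitude. The Gauss equations are

$$\dot E=v_ru_r+\frac Gr u_t,\qquad\dot G=ru_t,\qquad\dot I=\frac{r\cos\vartheta}{G}u_n .$$

For a covector $p$, the square of the maximum of $p\cdot\dot y$ over $|\mathbf u|\le1$ is

$$p_E^2\Big(2E+\frac2r\Big)+2p_Ep_GG+r^2\Big(p_G^2+\frac{p_I^2\cos^2\vartheta}{G^2}\Big).$$

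With $\cos^2\vartheta$ replaced by 1, this is a convex function of $r$. It is therefore largest at an apse, as in the classical theory [5]. This proves the first claim by comparison of support functions.

The functions $a,b,I$ are Lipschitz in $x$. In these coordinates, $F$ contains a ball of fixed radius when $b>0$. This gives the second claim for $b>0$, and it extends to $b=0$ by continuity. ∎

**Property 2 : Relaxation.** *Let $y:[0,S]\to Y$ be Lipschitz in $(E,G,I)$, with $y'\in F_{\mathcal A}(y)$ almost everywhere. Then $d_{\mathcal A}(y(0),y(S))\le S$. This also holds for $\mathcal A=\emptyset$.*

*Proof.* We first move the curve away from the boundary in $(a,b)$. Fix $a_*\in(r_{\min},a_{\max})$. For small $\eta>0$ set

$$\hat a=(1-\eta)a+\eta a_*,\qquad\hat b^2=(1-\eta)^2b^2+\eta^4,\qquad\hat I=I .$$

Then $0<\hat b<\hat a-r_{\min}$ and $\hat a<a_{\max}$. The map is smooth in $(E,G,I)$, since $b^2=a^2-aG^2$.

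For the velocities (7) and (8) we have $a'=2a^2vu_t$ and $(b^2)'=\pm2ba'$, with the plus sign at perigee. In the locked case, $(b^2)'$ has the additional term $-2aGr\lambda u_n$. The image of the tangential part thus satisfies $\hat b'=\pm q\hat a'$, where $q=(1-\eta)b/\hat b\in[0,1]$.

The image of each velocity is consequently a combination of two velocities of the same kind at $\hat y$. One is at the same apse, with weight $(1+q)/2$ and with the components of $u$ multiplied by $1+O(\eta)$. The other is at the opposite apse, with weight $(1-q)/2$ and factors $1+O(\eta+b)$. Since $(1-q)\hat b\le\eta^2$, it follows that $\hat y'\in(1+C\eta)F_{\mathcal A}(\hat y)$.

At almost every $s$, the velocity $\hat y'(s)$ is thus a sum of at most four velocities (7) or (8), whose controls have total norm at most $1+C\eta$. Follow the corresponding arcs, each for a length $h$, with the locked ones first. The chain ends at $\hat y(s+h)+o(h)$. If $I(s)=0$ or $\pi$, then $I'(s)=0$ and $\lambda=0$. The normal components can then be dropped, and the arcs are limits of interior arcs.

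By Eq. (9),

$$d_{\mathcal A}(\hat y(s),\hat y(s+h))\le(1+C\eta)h+o(h).$$

The Lipschitz function $s\mapsto d_{\mathcal A}(\hat y(0),\hat y(s))$ therefore has derivative at most $1+C\eta$. Integrate and let $\eta\to0$. ∎

**Property 3 : Magic inclination.** *If $\mathcal A=[0,\pi]$, Eq. (10) holds for any two classes of $Y$ having the same magic inclination.*

*Proof.* On every arc, $|E'|\le v|u|\le\Lambda(E)|u|$. Hence $|\Lambda'|\le|u|$, which gives the lower bound.

At a distance $\eta$ from the magic inclination, $|\lambda|$ is of order $1/\eta$. A locked arc with $u_t=0$ then changes $G$ by any admissible amount, at fixed energy, for a cost $O(\eta)$. By Eq. (9), $d_{\mathcal A}$ vanishes between classes of equal energy at the magic inclination.

Both perigees may therefore be placed at a common radius arbitrarily close to $r_{\min}$. One tangential perigee arc joins the two classes, and its cost tends to (10). ∎

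**Property 4 : Improving the Hohmann transfer.** *In the setting of Theorem 2, let $I\in\mathcal A$ be non-magic, with $\lambda(I)\ne0$. There are $C_3,C_4>0$ such that, for all small $\gamma,h>0$, the Hohmann transfer can be modified to cost at most*

$$J_H-C_3h\gamma+C_4h\gamma^2 . \tag{12}$$

*The modification uses two locked arcs of length $O(h)$, located near two fixed points of $Y^\circ$, with $|u_t|=1$ and $|u_n|=\gamma$.*

*Proof.* Chains can be reversed, so assume that the radii satisfy $r_0<r_f$. The first Hohmann impulse describes the curve on which the perigee radius is $r_p=r_0$. Fix two interior points of this curve, with energies $E_1<E_2$.

From the first point, follow for a length $h$ a locked perigee arc with $u=(1,\pm\gamma)$, the sign being chosen to lower $r_p$. The tangential component leaves $r_p$ unchanged, and $\partial r_p/\partial G>0$ at fixed $E$. The decrease of $r_p$ thus lies between two positive multiples of $h\gamma$.

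Continue with a free tangential arc up to $E_2$. Then follow the locked arc with the opposite $u_n$ until $r_p=r_0$, which takes a length $O(h)$. Finish as in the Hohmann transfer.

A perigee arc with $u_t=1$ costs

$$\sqrt{1+u_n^2}\int\frac{dE}{\sqrt{2E+2/r_p}} .$$

The lower perigee saves at least $C_3h\gamma$. The normal components add at most $C_4h\gamma^2$. ∎

Taking $\gamma<C_3/C_4$ proves part 1 of Theorem 2 at non-magic inclinations. Property 3 proves part 2. It also completes part 1, since $v<\Lambda(E)$ throughout the Hohmann transfer.

**Property 5 : Inclined ring.** *Let $W$ be the potential of a uniform circular ring centered on the planet, of radius $R>2a_{\max}$, inclined by $\beta\in(0,\pi/2]$ to the equator. Then Case B holds. It still holds if any axisymmetric potential is added to $W$.*

*Proof.* If $\mathbf n$ is the axis of the ring, $W$ is proportional to

$$\sum_{l\ \mathrm{even}}P_l(0)\,(r/R)^l\,P_l(\mathbf n\cdot\mathbf r/r).$$

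Take even integers $j>0$ and $m\ne0$. Axisymmetric terms do not contribute to the harmonic $e^{i(j\omega+m\Omega)}$ of $K_2$. Its coefficient is a power series in $a$. By the addition and rotation formulae for spherical harmonics [14], the term of degree $l=\max(j,|m|)$ is a nonzero multiple of

$$a^l\,P_l^{|m|}(\cos\beta)\;P_l^{j}(0)\;\cos^{|j+m|}\!\frac I2\;\sin^{|j-m|}\!\frac I2\;\big\langle(r/a)^l\cos jf\big\rangle ,$$

where $f$ is the true anomaly.

The factor $P_l^j(0)$ is nonzero because $l-j$ is even. The mean is a positive multiple of $\int_0^{2\pi}(1+e\cos f)^{-l-2}\cos jf\,df$, whose coefficient of $e^j$ is nonzero. The inclinations satisfying $(5c^2-1)/2c=m/j$ are therefore active unless $P_l^{|m|}(\cos\beta)=0$.

If $|m|\ge j$, this last factor is a nonzero multiple of $\sin^l\beta$. If $|m|<j$, then $P_j^{|m|}$ and $P_{j+2}^{|m|}$ cannot both vanish at $\cos\beta$. For $\cos\beta=0$ neither does. Otherwise the three-term recurrence would give $P_{j+1}^{|m|}=0$, and then $P_{|m|}^{|m|}=0$, which is false.

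One of the ratios $m/j$ and $m/(j+2)$ is thus always active, and the active ratios are dense in $\mathbb R$. The function $(5c^2-1)/2c$ is strictly increasing on each side of $c=0$, so the active inclinations are dense. ∎

### 2.5 Lower Bound

The functions $L,G,H$ generate commuting $2\pi$-periodic flows: the Kepler motion, the rotation about the orbit normal and the rotation about the pole. This torus action is smooth near $X$, including at circular and equatorial orbits.

A function $R$ commuting with $L$ has Fourier components $R_k$, $k\in\mathbb Z^2$, with $\{R_k,K_1\}=i(k\cdot\nu)R_k$. Set $\delta=\varepsilon^{1/4}$ and $Q=\delta^{-1/4}$. For $0<|k|\le Q$, the *zone* of $k$ is

$$|D_k|\le\delta,\qquad D_k(c)=\frac{k_1(5c^2-1)-2k_2c}{|k|}.$$

The vectors $(5c^2-1,-2c)$ and $(10c,-2)$ have determinant $10c^2+2$. Hence $|D_k|+|D_k'|$ is bounded from below, and each zone consists of at most two intervals of length $O(\delta)$ in $c$. The total length of the zones is $O(Q^2\delta)$, which tends to zero.

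The next property adapts the global normal form with cutoffs of Bambusi and Langella [15].

**Property 6 : Normal form.** *For each $N$ there is a canonical transformation $\Psi$ near $X$, tending to the identity in $C^1$, such that in $C^1$*

$$\mathcal H\circ\Psi=\mathcal H_Z+O(\varepsilon^N),\qquad\mathcal H_Z=E+\varepsilon K_1+\varepsilon^2Z . \tag{13}$$

*The function $Z=\sum_{|k|\le Q}Z_k$ commutes with $L$ and has $C^1$ norm $O(1/\delta)$. For $k\ne0$, $Z_k$ vanishes outside the zone of $k$. If $W$ is axisymmetric, only $k_2=0$ occurs. For $N=2$ one may take $Z=0$.*

*Proof.* The mean motion does not vanish, so ordinary averaging along the flow of $L$ can be carried out to any order. It gives $E+\varepsilon K_1+\varepsilon^2R+O(\varepsilon^N)$, where $R$ commutes with $L$ and is bounded with all its derivatives. This settles $N=2$.

Let $\mathcal S$ be the class of families of functions commuting with $L$ whose derivatives of each order $l$ are $O(\delta^{-l})$, and remain so after any number of derivations along the torus action. The bracket of two elements lies in $\delta^{-2}\mathcal S$. Fourier components decay in $\mathcal S$ faster than any power of $|k|$.

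Assume that the Hamiltonian has been reduced to

$$E+\varepsilon K_1+\varepsilon^2Z+\varepsilon^2\delta^jR+O(\varepsilon^N),$$

with $Z,R\in\mathcal S$ and $Z$ of the stated form. This holds for $j=0$. Let $\zeta$ be a smooth cutoff supported in $[-1,1]$ and equal to 1 near 0. Put $\zeta_k=\zeta(D_k/\delta)$ and

$$g=\varepsilon\delta^j\sum_{0<|k|\le Q}\frac{(1-\zeta_k)R_k}{i\,k\cdot\nu}\ \in\ \varepsilon\delta^{j-1}\mathcal S .$$

Since $\varepsilon=\delta^4$, the bracket with $g$ maps $\mathcal S$ into $\delta^{j+1}\mathcal S$. The time-one flow of $g$ is $O(\delta)$-close to the identity in $C^1$, and it preserves $E$.

Compose the Hamiltonian with this flow and apply Taylor's formula. The term $\{\varepsilon K_1,g\}$ cancels the components $\varepsilon^2\delta^j(1-\zeta_k)R_k$. Add $\delta^j(R_0+\sum\zeta_kR_k)$ to $Z$. The components with $|k|>Q$ and all the other brackets belong to $\varepsilon^2\delta^{j+1}\mathcal S$. A Taylor remainder of high enough order is $O(\varepsilon^N)$ in $C^1$.

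This replaces $j$ by $j+1$ on a slightly smaller invariant neighborhood. Finitely many steps give (13). All of them preserve axisymmetry. ∎

Property 6 is used in three settings.

| Setting | Order | Zones | Set $\mathcal A$ |
|---|---|---|---|
| (a) any $W$ | $N=2$ | none | $\emptyset$ |
| (b) axisymmetric $W$ | any $N$ | $k_2=0$ | critical inclinations |
| (c) any $W$ | any $N$ | all | $[0,\pi]$ |

Table 1 : Settings of the normal form

Choose a smooth $\theta:[0,\pi]\to[0,1]$, depending on $\varepsilon$, which vanishes near $0$, near $\pi$ and near the zones, and satisfies $\int(1-\theta)\to0$. In settings (a) and (b), take $\theta=1$ outside shrinking neighborhoods of $\mathcal A\cup\{0,\pi\}$.

Fix a small $\eta>0$. Fix also a smooth $\rho(I)$ which vanishes near the magic inclinations and equals 1 at distance at least $\eta/2$ from them. Define

$$\Phi=\Big(E,\ \ \ln G+\int_0^I(1-\theta)\rho\lambda-\frac\rho3\ln\Big(1+\frac{\varepsilon Z}{K_1}\Big),\ \ \int_0^I\theta\Big). \tag{14}$$

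**Property 7 : Invariants.** *The map $\Phi$ is smooth and tends uniformly to $(E,\ln G,I)$. It is a first integral of $\mathcal H_Z$. This holds everywhere in settings (a) and (b), and at distance more than $\eta/2$ from the magic inclinations in setting (c).*

*Proof.* A primitive of $\lambda$ is $-\frac13\ln|3c^2-1|$. Thus $\Phi$ is smooth at $I=0$ and $I=\pi$. The convergence follows from the choice of $\theta$.

The component $E$ is conserved because $Z$ commutes with $L$. Outside the zones, $Z$ is locally invariant under the torus action. There $L,G,H$ and $Z$ are all conserved.

Near a point of a zone in the stated region, $\theta=0$ and $\rho=1$. The third component is locally constant. Up to a constant, the second equals $-\frac13\ln|L^3(K_1+\varepsilon Z)|$, which is a function of $L$ and $\mathcal H_Z$. ∎

In particular, a coast of duration at most $\varepsilon^{-n}$, starting from a fixed non-magic class of $Y^\circ$, changes the class by $o(1)$. Indeed, in setting (c) with $N>n$, the function $\Phi\circ\Psi^{-1}$ varies by $o(1)$ as long as the class remains near its initial value. The class therefore cannot leave that neighborhood.

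**Property 8 : Lower bounds.** *For every $W$ there is $C_1$ such that*

$$\liminf\,\big(J_\varepsilon(T)+C_1\varepsilon^2T\big)\ge d_\emptyset(y_0,y_f). \tag{15}$$

*If $T\le\varepsilon^{-n}$, then $\liminf J_\varepsilon(T)\ge d_{\mathcal A}(y_0,y_f)$ in settings (b) and (c).*

*Proof.* Take $N=2$ for (15) and $N>n$ otherwise. Consider a sequence of admissible transfers. We may assume that their costs and $\varepsilon^NT$ are bounded.

The normalized state $\tilde x=\Psi^{-1}(x)$ follows the field of $\mathcal H_Z$ plus a vector

$$w=(0,\mathbf u)+o(1)|\mathbf u|+O(\varepsilon^N).$$

By Property 1, $dy(\tilde x)w=\dot s\,V$ with $V\in F(y(\tilde x))$, where

$$s(t)=\int_0^t\big((1+o(1))|\mathbf u|+C_1\varepsilon^N\big)\,dt .$$

Use $s$ as parameter. Where Property 7 applies, differentiating (14) gives, in the coordinates $(E,\ln G,I)$,

$$\frac{d\Phi(\tilde x)}{ds}=\theta V+(1-\theta)\Pi V+O(\varepsilon/\delta). \tag{16}$$

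At equatorial states this holds by continuity, for some $V\in F$.

The curves $\Phi(\tilde x)$ are uniformly Lipschitz in $s$, so a subsequence converges uniformly. The classes $y(x)$ have the same limit. By (16) and the choice of $\theta$, the pairs formed by position and velocity approach the graph of $F_{\mathcal A}$. In the region considered, this graph is compact and its sections are convex.

The convergence theorem for differential inclusions [16, Theorem 1.4.1] then shows that the limit satisfies $y'\in F_{\mathcal A}(y)$ almost everywhere. Property 2 concludes the proof in settings (a) and (b).

In setting (c), cut the transfer at its first entry into the closed $\eta$-neighborhood of either magic inclination, and at its last date in that same neighborhood. Do the same with the remaining part and the other magic inclination. This gives at most five pieces, whose endpoints converge along a subsequence.

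At most three pieces stay at distance at least $\eta$ from the magic inclinations. The preceding argument applies to them.

Each of the other pieces has both ends within $\eta$ of the same magic inclination. We have $\dot{\mathcal H}=\mathbf v\cdot\mathbf u$, $|\mathbf v|\le\Lambda(E)$ and $\mathcal H=E+O(\varepsilon)$. Such a piece therefore costs at least $|\Delta\Lambda|-o(1)$. By Property 3 and Eq. (9), the $d_{\mathcal A}$ distance between its ends is at most $|\Delta\Lambda|+C\eta$.

Add the estimates and let $\eta\to0$. ∎

## 3. Solution Method

This section realizes the arcs in the dynamics (1). An arc is said to be *flown* if, for small $\varepsilon$, every state of its initial class can be steered admissibly to some state of its final class.

### 3.1 Corrections and Free Arcs

Suppose that the vehicle is at a small distance $\eta$ in phase space from a free trajectory lying strictly inside the constraints. Prescribe the difference of positions as a cubic polynomial in time which vanishes, with its derivative, after one time unit. Eq. (1) then gives a control of size $O(\eta)$ that joins the trajectory exactly. We call this a *correction*.

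A state of class $y$ lies within $C|y-y'|$ of the state of class $y'$ having the same angles. A correction can therefore change the class from $y$ to a nearby $y'$, in unit time, for a cost $O(|y-y'|+\varepsilon)$.

**Property 9 : Free arcs.** *A free arc avoiding the critical inclinations can be flown with an arbitrarily small additional cost, in a time $O(1/\varepsilon)$.*

*Proof.* Divide the arc into pieces of length $h$. At the start of each piece, coast until $\omega=0$, and then until the chosen apse. By Eqs. (2,4), this takes a time $O(1/\varepsilon)$ and changes the class by $O(\varepsilon)$.

Apply the velocity increment $h(u_t,\pm u_n)$ with the acceleration $\min(u_{\max},1)$. The sign depends on the node at which the apse lies. The burn lasts $O(h)$, so the end of the piece is missed by $O(h^2+\varepsilon)$. A correction removes this error. The total additional cost is $O(h+\varepsilon/h)$. ∎

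### 3.2 Locked Arcs

At an active inclination, a class is called *regular* if $P(a,e,\cdot)$ is not constant. The other classes are the zeros of the nonzero analytic function $\int|\partial_\sigma P|^2d\sigma$.

**Property 10 : Locked arcs.** *Fix a regular class $y_*\in Y^\circ$, an apse, a control with $u_n\ne0$ and a small $\eta>0$. There are a neighborhood of $y_*$ and a constant $C$ with the following property. Every corresponding locked arc of length $h$, at the inclination of $y_*$ and contained in this neighborhood, can be flown with a cost at most $h|u|/\cos\eta+o(1)$ in a time at most $Ch/\varepsilon^2$.*

*Proof.* The vehicle librates in the resonance and makes one short burn per cycle.

*Coordinates.* In this proof $c$ is the cosine of the resonant inclination. The resonance relation gives

$$k_2-ck_1=k_1\frac{3c^2-1}{2c}\ne0 .$$

We can therefore write uniquely

$$(G,H)=(\bar G,c\bar G)+\sqrt\varepsilon\,\xi\,k .$$

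The pair $(E,\bar G)$ is the *base point*. At the resonance, $d(H-cG)=-G\sin I\,dI$. Hence

$$\sqrt\varepsilon\,d\xi=-\frac{\lambda G}{k_1}\,dI,\qquad d\bar G=dG+\lambda G\,dI . \tag{17}$$

A burn thus moves the base point according to the projection $\Pi$. Differentiating (4) gives, at the resonance,

$$\kappa=(k\cdot\partial_{(G,H)})^2K_1=\frac{3k_1^2(5c^2+1)(3c^2-1)}{8c^2L^3G^5}\ne0 . \tag{18}$$

*Coast.* Complete $\sigma$ by an angle $\alpha$ into a unimodular change of $(\omega,\Omega)$. In the variables of Eq. (2), write the deviations of the conjugate actions from the initial base point as $\sqrt\varepsilon\,\xi$ and $\sqrt\varepsilon\,\chi$. Initially $\chi=O(\sqrt\varepsilon)$, and this $\xi$ differs from the osculating one by $O(\sqrt\varepsilon)$. Moreover $\dot L=O(\varepsilon^3)$. In the time $\varepsilon t$, for bounded $\xi,\chi$,

$$\xi'=-\sqrt\varepsilon\,\partial_\sigma K_2+O(\varepsilon),\qquad\chi'=-\sqrt\varepsilon\,\partial_\alpha K_2+O(\varepsilon),$$

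$$\sigma'=\sqrt\varepsilon\,(\kappa\xi+\kappa_1\chi)+O(\varepsilon),\qquad\alpha'=\nu_\alpha+O(\sqrt\varepsilon).$$

The coefficients are evaluated at the base point. The frequency $\nu_\alpha$ is nonzero because $\nu\ne0$.

For a system with one fast angle of nonzero frequency, the averaging theorem [13, §6.1] bounds the error in the slow variables by a multiple of the small parameter, over times of the order of its inverse. Here that parameter is $\sqrt\varepsilon$, and the mean of $\partial_\alpha K_2$ is zero. During a time $t=O(\varepsilon^{-3/2})$ we thus have $\chi=O(\sqrt\varepsilon)$, and the base point moves by $O(\varepsilon)$. The osculating pair $(\sigma,\xi)$ follows, within $O(\sqrt\varepsilon)$, the pendulum

$$\frac{d\sigma}{dt}=\varepsilon^{3/2}\kappa\xi,\qquad\frac{d\xi}{dt}=-\varepsilon^{3/2}\partial_\sigma P . \tag{19}$$

These estimates are uniform near $y_*$.

*Choice of a libration.* Choose $|\sigma_0|<\eta$ with $\partial_\sigma P(\sigma_0)\ne0$ at $y_*$. Choose a small $\xi_0\ne0$ having the sign of $-\lambda u_n$. By analyticity, $P(\sigma_0)+\kappa\xi_0^2/2$ is then a regular value of $P$, strictly between its extrema.

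The pendulum orbit through $(\sigma_0,\xi_0)$ is therefore a closed libration, symmetric in $\xi$. It crosses the line $\sigma=\sigma_0$ transversally at $\xi=-\xi_0$. This persists for nearby base points, with periods $O(\varepsilon^{-3/2})$.

*Cycle.* A cycle starts with $\xi=\xi_0$ and $\sigma=\sigma_0+O(\sqrt\varepsilon)$. It has three sequences.

1. Coast until $\sigma=\sigma_0$ and $\xi=-\xi_0+O(\sqrt\varepsilon)$.
2. If $k_2\ne0$, the perigee precesses, and we wait a time $O(1/\varepsilon)$ until $\omega=0$. If $k_2=0$, we already have $\omega=\sigma_0$. Then wait for the chosen apse. These waits change $\sigma$ and $\xi$ by $O(\sqrt\varepsilon)$, and they leave $|\cos\vartheta|\ge\cos\eta$.
3. Thrust with the acceleration $\min(u_{\max},1)$ along the tangential and normal components $(u_t,u_n/\cos\vartheta)$ until $\xi=\xi_0$.

By Eq. (17), the velocity increment is $\Delta s\,(u_t,u_n/\cos\vartheta)$, with

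$$\Delta s=\frac{2k_1|\xi_0|}{r|\lambda u_n|}\sqrt\varepsilon+O(\varepsilon).$$

The burn lasts $O(\sqrt\varepsilon)$ and changes $\sigma$ by $O(\sqrt\varepsilon)$, so the starting conditions are restored. The errors in $\sigma$ and $\xi$ do not accumulate, because each variable is reset once per cycle.

*Summation.* Over one cycle, the base point moves by $\Delta s$ times the velocity (8), with an error $O(\varepsilon)=O(\Delta s^2)$. The cycles thus form an Euler scheme for the locked arc. After $O(h/\sqrt\varepsilon)$ cycles, its end is reached within $O(\sqrt\varepsilon)$, and a correction removes the residual. The cost and the duration are as stated.

To start the first cycle, correct $\xi$ to a fixed value large enough for the pendulum to circulate. Coast until $\sigma=\sigma_0$, then correct $\xi$ to $\xi_0$. This costs $O(\sqrt\varepsilon)$ and takes $O(\varepsilon^{-3/2})$. ∎

### 3.3 Final Rendezvous

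It remains to reach $x_f$ exactly at the date $T$. Choose a non-magic parking class $y_p\in Y^\circ$ within $\eta$ of $y_f$, with a different semi-major axis. Require that the two components of $\nu(y_p)-\nu(y_f)$ be rationally independent. This is possible because $\nu$ is a local diffeomorphism in $(G,c)$.

After reaching $y_p$, the vehicle coasts. Its class remains $y_p+o(1)$, by the remark following Property 7. The target is the free trajectory passing through $x_f$ at the date $T$.

Consider a final window of duration $C/\varepsilon$. By the first-order normal form, each of the two ellipses rotates about its normal and about the pole at its own rates $\varepsilon\nu$, up to an error $o(1)$. By Kronecker's theorem, $C$ can be chosen independently of the initial angles so that the ellipses come within $O(\eta)$ of each other during the first half of the window.

The mean motions differ, so the two states come within $O(\eta)$ after a further time that is bounded independently of $\varepsilon$. A correction of cost $O(\eta)$ joins the target, which is then followed until $T$.

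### 3.4 Proof of the Theorems

*Theorem 1.* The lower bounds are given by Property 8.

For the upper bounds, take a chain from an interior class near $y_0$ to $y_p$, whose cost exceeds the relevant distance by $O(\eta)$. Perturb its arcs separately, allowing small gaps between them.

- On a free arc, make $u_n\ne0$. The inclination is then strictly monotone. Delete short pieces around the critical inclinations.
- On a locked arc, make $u_n\ne0$, the inclination active and the initial class regular. This is possible in Cases A and B. By analyticity the arc contains finitely many non-regular classes. Delete short pieces around them.

The total size of the gaps and the change of cost can be made smaller than $\eta$. The remaining arcs are flown by Properties 9 and 10, the locked ones after a finite subdivision. Corrections close the gaps, and §3.3 completes the transfer.

The additional cost is $O(\eta)+o(1)$. The time needed is $O(1/\varepsilon)$ without locked arcs and $O(1/\varepsilon^2)$ with them. In each part of the theorem it is eventually smaller than $T$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

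*Theorem 2.* Only part 3 remains.

Dropping the normal components of a free chain does not increase its cost and does not alter $E$ or $G$. The result is a sequence of coplanar Keplerian impulses at the apses. For a radius ratio at most 11.9, no such transfer between the two circles is cheaper than the Hohmann transfer [5]. Hence $d_\emptyset(y_0,y_f)=J_H$, and (15) gives the left inequality of (11).

For $W=0$, every interior class at a critical inclination is regular, by Eq. (3). Use the chain of Property 4, and fly its two locked arcs by Property 10 with $\eta=\gamma$. This adds $O(h\gamma^2)$ to (12).

Fix $\gamma$ small. The saving is then at least a positive multiple of $h$, and the locked arcs take a time at most $Ch/\varepsilon^2$. The rest of the transfer is flown as above, in a time $O(1/\varepsilon)$ and with an arbitrarily small additional cost. Taking $h$ equal to a small multiple of $\min(\tau,1)$ gives the right inequality. ∎

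## 4. Application Case

The limit problem is illustrated by raising a circular orbit from $r_0=6678$ km to $r_f=26560$ km, with equal initial and final inclinations. The circular velocities are $V_0=7726$ m/s and $V_f=3874$ m/s. The Hohmann cost is 3459 m/s.

A chain of two arcs gives a closed-form bound. A tangential perigee burn supplies all the energy and produces the eccentricity $e=1-r_0/r_f$. A locked apogee arc with purely normal thrust then circularizes the orbit at constant energy. Integrating $G'=\lambda a(1+e)u_n$ gives, for $I\in\mathcal A$,

$$d_{\mathcal A}\le V_0\big(\sqrt{1+e}-1\big)+\frac{V_f}{|\lambda(I)|}\Big(\arcsin e-1+\sqrt{\frac{1-e}{1+e}}\Big). \tag{20}$$

At a magic inclination the second term is zero. In this example the bound is $2490+872/|\lambda|$ m/s.

| Inclination (deg) | Resonance $k$ | $\lvert\lambda\rvert$ | Bound (m/s) | Saving | Valid in |
|---|---|---|---|---|---|
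| 46.38 | (1,1) | 2.33 | 2864 | 17% | Case B |
| 51.60 | – | 6.18 | 2631 | 24% | Case B |
| 54.74 | – | $\infty$ | 2490 | 28% | Case B |
| 56.06 | (2,1) | 14.24 | 2552 | 26% | Case B |
| 63.43 | (1,0) | 2 | 2926 | 15% | Cases A and B |

Table 2 : Upper bounds on the limit cost

These are limit values and not flight plans. For the Earth, Eq. (3) suggests more than $10^4$ years with $J_2$ alone. The main lunisolar resonances act much faster at these altitudes, but still over many decades [10].

## 5. Conclusion

The minimum-fuel rendezvous about an oblate planet has been studied over all thrust programs, in the limit of small $J_2$ and for polynomially bounded durations. Between the time scales $1/J_2$ and $1/J_2^2$, the flattening makes the node and the perigee free and saves nothing else. This justifies the assumption behind the drift strategy of [1].

Beyond $1/J_2^2$, in Cases A and B, the limit cost is obtained by adding a single type of maneuver, the locked arc. The Hohmann cost is then undercut by a margin independent of $J_2$. This happens at the critical inclinations in the pure $J_2$ problem, and at all non-equatorial, non-polar inclinations when an inclined ring is present.

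At the scale $T\sim1/J_2^2$, only bounds have been proved. Rates of convergence, durations longer than every power of $1/J_2$, and time-dependent perturbations are not covered.
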